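# Consistency of Stability Enhanced Classifier Selection: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Cheng and Liu select a large-margin classifier by screening on generalization error (GE) and then minimizing decision boundary instability (DBI). Their main theorem states that the estimated DBI of the selected classifier is within $o_P(n^{-1})$ of the least DBI among the most accurate candidates. We show that this theorem is false in its stated generality, and we give a short proof of a corrected version. The original procedure is consistent when the most accurate candidates share one DBI, in particular when there is only one of them. Arbitrary ties are covered once a vanishing tolerance is added to the screening threshold. A counterexample shows that a tolerance of order $n^{-1/2}$ is not enough. The proof retains the continuum of losses, the second moment assumption and the original rate, with one additional smoothness condition when the hinge loss is among the most accurate. It needs no limit distribution for the cross-validation error.

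## 1 Introduction

When several classifiers predict about equally well, it is natural to prefer the one that depends least on the particular training sample. Sun, Cheng and Liu (2018), hereafter SCL, turned this preference into a two-stage algorithm. The first stage discards classifiers whose cross-validation errors are significantly above the smallest one. The second minimizes a resampling estimate of decision boundary instability (DBI) over those that remain. Their Theorem 3 asserts that this algorithm is consistent over the large-margin unified machines (LUM) of Liu et al. (2011). We cite their results by the numbering of arXiv:1701.05672v1.

The argument of SCL is the only one we know for this theorem. It extends the central limit theorem of Jiang et al. (2008) for the cross-validation error, verifies its conditions through an explicit Hessian involving Dirac functions, proves continuity of the fitted coefficients in the loss index, and matches the retained set with the optimal set point by point. The last step fails under ties. The second half of their Lemma 4 treats a rejected classifier as having a non-vanishing excess error, although an excess of order $n^{-1/2}$ suffices for rejection. We show that the theorem itself fails as a result, so it has no proof exactly as stated.

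In this article we prove a corrected theorem by a shorter route. Every LUM loss is a mixture of hinge losses, so a single empirical discrepancy over half-spaces controls all the fits, all the cross-validation errors and all the critical values. A linearization then gives uniform consistency of the estimated DBI. The selection theorem follows from two set inclusions.

Several of the ideas come from earlier work. Convexity arguments for M-estimators are developed by Hjort and Pollard (1993) and, for indexed families, by Kato (2009). Bounding a minimizer by the Lipschitz constant of a perturbation is standard in optimization (Bonnans and Shapiro, 2000), and our mixture formula is an instance of the classical integral representation of convex functions. Kato (2011) and Cheng (2015) obtain bootstrap variance consistency through uniform integrability. We do the same, with an order statistic bound replacing Cheng's global quadratic growth condition, which Lipschitz losses do not satisfy. The tolerance is borrowed from the set estimators of Chernozhukov et al. (2007). For related behavior of model selection under ties, see Hansen et al. (2011) and Choi et al. (2026).

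Sections 2 and 3 describe the classifiers and the algorithm. Section 4 states the consistency theorem, Section 5 gives the counterexample, and Section 6 discusses their scope. The main proofs are in the Appendix.

## 2 Large-Margin Classifiers

Let $(X,Y)\in\mathbb R^d\times\{1,-1\}$, with $p(x)=\Pr(Y=1\mid X=x)\in(0,1)$. Put $Z=Y(1,X^T)^T$ and $\theta=(b,w^T)^T$, so that $Z^T\theta$ is the margin of the linear classifier $\theta$. Write $P$ for the law of $Z$, $\mathbb P_n$ for the empirical measure of $n$ independent copies, and $\mu f=\int f\,d\mu$. The misclassification loss and its mean are
$$e_\theta(z)=\tfrac12\{1-\operatorname{sign}(z^T\theta)\},\qquad D(\theta)=Pe_\theta .$$

The LUM loss with index $\gamma\in[0,1]$ is
$$L_\gamma(u)=\begin{cases}1-u,&u\le\gamma,\\ (1-\gamma)^2/(u-2\gamma+1),&u>\gamma .\end{cases}$$
Thus $L_1$ is the hinge loss. Let $T$ be a random variable with $\Pr(T>t)=(1+t)^{-2}$ for $t\ge0$, so that $ET=1$, and let $T_\gamma=\gamma+(1-\gamma)T$. Direct integration gives
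$$L_\gamma(u)=E(T_\gamma-u)_+=\int_u^\infty\ell_\gamma(s)\,ds,\qquad \ell_\gamma(s)=\Pr(T_\gamma>s).\tag{1}$$

As in SCL, the risk $\mathcal R_\gamma(\theta)=EL_\gamma(Z^T\theta)$ is assumed to attain its minimum at some $\theta_{0\gamma}$. Also $w_{0\gamma}\ne0$, since DBI is otherwise undefined. Define the scores
$$m_{\gamma,\theta}(z)=-z\,\ell_\gamma(z^T\theta),\qquad m_\gamma=m_{\gamma,\theta_{0\gamma}},$$
and the matrices
$$H_\gamma=\nabla^2\mathcal R_\gamma(\theta_{0\gamma}),\qquad \Omega_\gamma=Pm_\gamma m_\gamma^T,\qquad\Sigma_\gamma=H_\gamma^{-1}\Omega_\gamma H_\gamma^{-1}.$$
The fitted classifier $\widehat\theta_\gamma$ is any minimizer of
$$\mathbb P_nL_\gamma(z^T\theta)+\tfrac12\lambda_n|w|^2,\qquad\lambda_n>0.\tag{2}$$
Minimizers exist once both labels occur in the sample. All selections are taken to be measurable.

## 3 Classifier Selection Algorithm

We describe the algorithm with an additional tolerance $\epsilon_n\ge0$. The choice $\epsilon_n=0$ is the procedure of SCL.

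### 3.1 Stage 1: Screening by GE

Fix $K\ge2$ and $\alpha\in(0,1)$. Split the sample at random into $K$ folds whose sizes differ by at most one. Let $\mathbb P_{n,k}$ be the empirical measure of fold $k$, and $\widehat\theta_{\gamma(-k)}$ the fit without that fold. The cross-validation error and its minimizer are
$$\widehat{\mathcal D}_\gamma=\frac1K\sum_{k=1}^K\mathbb P_{n,k}\,e_{\widehat\theta_{\gamma(-k)}},\qquad\widehat\gamma_0^*\in\arg\min_{\gamma\in[0,1]}\widehat{\mathcal D}_\gamma .$$

Draw independent Exp(1) weights $G_1,\dots,G_n$, common to all $\gamma$, and let $\mathbb P_n^*=n^{-1}\sum_iG_i\delta_{Z_i}$. Let $\widehat\theta_\gamma^*$ minimize (2) with $\mathbb P_n^*$ in place of $\mathbb P_n$, and put
$$W_\gamma^*=n^{-1/2}\sum_{i=1}^nG_i\{e_{\widehat\theta^*_\gamma}(Z_i)-\mathbb P_ne_{\widehat\theta_\gamma}\}.$$
Repeat this $N$ times, and let $\phi_{\gamma,\gamma'}$ be the upper $\alpha/2$ sample quantile of $W^*_\gamma-W^*_{\gamma'}$. The retained set is
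$$\widehat\Lambda_0=\big\{\gamma\in[0,1]:\widehat{\mathcal D}_\gamma\le\widehat{\mathcal D}_{\widehat\gamma_0^*}+n^{-1/2}\phi_{\gamma,\widehat\gamma_0^*}+\epsilon_n\big\}.\tag{3}$$
It always contains $\widehat\gamma_0^*$. Its population counterpart is $\Lambda_0=\arg\min_\gamma D_{0\gamma}$, where $D_{0\gamma}=D(\theta_{0\gamma})$ is the GE.

### 3.2 Stage 2: Selection by DBI

SCL rotate $w$ onto the last coordinate axis and then delete that coordinate. This amounts to applying the projection $\Pi_w=\operatorname{diag}(1,I_d-ww^T/|w|^2)$. Put
$$F(w,\Sigma,M)=|w|^{-2}\operatorname{tr}(\Pi_w\Sigma\Pi_wM),$$
and let $\widehat\Sigma_\gamma$ be the sample covariance of the $N$ replicates of $\sqrt n\,\widehat\theta^*_\gamma$. Their formulas (9) and (11) then read $DBI_\gamma=V_\gamma/n$ and $\widehat{DBI}_\gamma=\widehat V_\gamma/n$, where
$$V_\gamma=F(w_{0\gamma},\Sigma_\gamma,Pzz^T),\qquad\widehat V_\gamma=F(\widehat w_\gamma,\widehat\Sigma_\gamma,\mathbb P_nzz^T).\tag{4}$$
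The selected index and its target are
$$\widehat\gamma_0\in\arg\min_{\gamma\in\widehat\Lambda_0}\widehat V_\gamma,\qquad\gamma_0\in\arg\min_{\gamma\in\Lambda_0}V_\gamma .$$
It is enough for the first minimum to be attained up to $o_P(1)$.

**Remark 1** These are the population quantities used in the proofs of SCL. They first introduce GE and DBI at a finite sample size, but their Section S.1 treats GE as its limit $D(\theta_{0\gamma})$, and their Section S.10 identifies DBI with $V_\gamma/n$. Our counterexample applies under either definition.

## 4 Selection Consistency

Throughout, $n\to\infty$, $N=N_n\to\infty$ at an arbitrary rate, and $\lambda_n=o(n^{-1/2})$. The assumptions of SCL are as follows.

(L1) $X$ has a continuously differentiable density, and $p$ is continuously differentiable.

(A1) $\operatorname{Var}(X\mid Y)$ is finite and positive definite for both labels.

(B1) The Hessians $H_\gamma$ exist, with eigenvalues in a compact subset of $(0,\infty)$ that does not depend on $\gamma$.

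Their Theorem 3 claims that, under these assumptions and with $\epsilon_n=0$,
$$\big|\widehat{DBI}_{\widehat\gamma_0}-DBI_{\gamma_0}\big|=o_P(n^{-1}).\tag{5}$$
We use two further conditions, each only where indicated.

(C1) The hinge risk $\mathcal R_1$ is twice continuously differentiable near $\theta_{01}$.

(C2) $D$ is locally Lipschitz on $\{w\neq0\}$.

Condition (C1) yields continuity of $\Sigma_\gamma$ at $\gamma=1$, which SCL use in their Section S.10. Condition (C2) serves only to make the tolerance explicit. It is weaker than the continuous differentiability of $D$ that SCL take from (L1).

**Remark 2** Both conditions follow from (L1) if the density is $O(|x|^{-d-2})$. Indeed, $D$ and $\nabla\mathcal R_1$ are sums of half-space integrals of continuous functions bounded by $C(1+|x|)^{-d-1}$. Suppose that $w_d\ne0$, say, and integrate first in $x_d$. The $\theta$-derivative of the inner integral is continuous and locally dominated by $C(1+|x'|)^{-d}$, which is integrable in the remaining coordinates $x'\in\mathbb R^{d-1}$.

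Our first lemma bounds the total error of Stage 1,
$$r_n=2\sup_\gamma|\widehat{\mathcal D}_\gamma-D_{0\gamma}|+n^{-1/2}\sup_{\gamma,\gamma'}|\phi_{\gamma,\gamma'}| .$$
This also bounds $|\min_\gamma\widehat{\mathcal D}_\gamma-\min_\gamma D_{0\gamma}|$, the quantity in Lemma 1 of SCL.

**Lemma 1** *Under (L1), (A1) and (B1), $D_{0\gamma}$ is continuous in $\gamma$ and $r_n=o_P(1)$. If (C1) and (C2) also hold, then $r_n=O_P(n^{-1/2})$.*

The second lemma concerns Stage 2. From now on $\Gamma=[0,\gamma_1]$, where either $\gamma_1<1$, or $\gamma_1=1$ and (C1) holds.

**Lemma 2** *Under (L1), (A1) and (B1), $V_\gamma$ is continuous on $\Gamma$ and $\sup_{\gamma\in\Gamma}|\widehat V_\gamma-V_\gamma|=o_P(1)$.*

**Theorem 1** *Suppose that (L1), (A1) and (B1) hold, and that (C1) holds if $1\in\Lambda_0$. Let $\epsilon_n\to0$. Then $D_{0\widehat\gamma_0}\to\min_\gamma D_{0\gamma}$ in probability, and (5) holds in each of the following cases:*

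*(i) $V_\gamma$ is constant on $\Lambda_0$, for example because $\Lambda_0$ is a single point;*

*(ii) $\Pr(r_n\le\epsilon_n)\to1$.*

Case (i) allows $\epsilon_n=0$, so it applies to the unmodified algorithm. Case (ii) allows arbitrary ties. By Lemma 1, it holds whenever $\epsilon_n\to0$ slowly enough. Under (C1) and (C2), it holds whenever $\sqrt n\,\epsilon_n\to\infty$, for instance with $\epsilon_n=n^{-1/2}\log n$.

## 5 A Counterexample

This section shows that the tolerance cannot be omitted. Take $d=1$. Under the law $Q_0$, let $X=\pm1$ with equal probability, and let
$$\Pr(Y=1\mid X=1)=4/5,\qquad\Pr(Y=-1\mid X=-1)=9/10 .$$
Let $U$ have a smooth density supported in $[-1,1]$. For $0<\eta<1/2$, define $Q_\eta$ as the following mixture.

- With probability $1-\eta$, draw $(X,Y)$ from $Q_0$ and add an independent copy of $\eta U$ to $X$.
- With probability $\eta$, draw $X\sim N(0,1)$ and an independent fair label $Y$.

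**Theorem 2** *For every sufficiently small $\eta>0$, the law $Q_\eta$ satisfies (L1), (A1), (B1), (C1) and (C2). For every fixed $\alpha$ and $K$, and every $\epsilon_n=O(n^{-1/2})$, including $\epsilon_n=0$,*
$$\liminf_{n\to\infty}\Pr\big(n\widehat{DBI}_{\widehat\gamma_0}>5\big)>0\quad\text{and}\quad\liminf_{n\to\infty}\Pr\big(n\widehat{DBI}_{\widehat\gamma_0}<4\big)>0 .$$

Thus $\widehat{DBI}_{\widehat\gamma_0}$ is not within $o_P(n^{-1})$ of any deterministic sequence, and (5) fails however its population target is defined. In this example every population LUM classifier attains the Bayes error, but the decision boundaries differ. The cross-validation errors fluctuate like a Brownian path, and a deep dip in that path eliminates all the classifiers whose boundaries lie elsewhere.

## 6 Discussion

Theorem 1 departs from the statement of SCL in two respects. First, it requires a tolerance when equally accurate classifiers differ in DBI. Theorem 2 shows that some change is unavoidable here, and that $\sqrt n\,\epsilon_n\to\infty$ cannot be replaced by any bound of order one. Second, it assumes (C1) when the hinge loss has minimal GE. We have not determined whether this condition can be removed. We also leave open whether letting $\alpha\to0$ can replace the tolerance in general.

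## Appendix: Technical Details

Sections A.1–A.6 prove Theorem 1 under (L1), (A1) and (B1), and Section A.7 proves Theorem 2. From (L1) and (A1) we use only that $X$ has a density and $E|Z|^2<\infty$. In particular, for $w\ne0$ the margin $Z^T\theta$ has no atoms, so $D$ is continuous at $\theta$ and $\nabla\mathcal R_\gamma(\theta)=Pm_{\gamma,\theta}$.

The symbols $o_P$ and $O_P$ refer to all sources of randomness, while $E_G$ and $\Pr_G$ are conditional on the data. We write $\bar G=n^{-1}\sum_iG_i$. The positive constants $c,C$ do not depend on $n$, $N$ or $\gamma$.

### A.1. Empirical Process Tools

Let $\mathcal A$ be the VC class consisting of the open and closed half-spaces of $\mathbb R^{d+1}$, the empty set and the whole space. For a signed measure $\mu$, define
$$\|\mu\|=\sup_{A\in\mathcal A}\Big|\int_A(1,z^T)^T\,d\mu\Big| .$$
If $\ell:\mathbb R\to[0,1]$ is nonincreasing, then $\ell(z^T\theta)$ is the uniform limit of $k^{-1}\sum_{j=1}^k1\{\ell(z^T\theta)\ge j/k\}$, an average of indicators of sets in $\mathcal A$. Hence, for all $\gamma$ and $\theta$,
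$$|\mu e_\theta|\le\|\mu\|,\qquad|\mu m_{\gamma,\theta}|\le\|\mu\| .\tag{A.1}$$
We use two textbook facts about VC classes and their closed convex hulls.

(F1) (Pollard, 1990, Sections 4 and 7.) For independent pairs $(a_i,z_i)\in\mathbb R\times\mathbb R^{d+1}$ and $q\ge1$,
$$E\sup_{A\in\mathcal A}\Big|\sum_i\{a_i1_A(z_i)-Ea_i1_A(z_i)\}\Big|^q\le C_{q,d}\,E\Big(\sum_ia_i^2\Big)^{q/2}.$$

(F2) (van der Vaart and Wellner, 1996, Sections 2.4–2.6 and 2.10.) For i.i.d. pairs, the class of functions $(a,z)\mapsto a\,\ell(z^T\theta)$, with $\ell$ and $\theta$ as above, is Glivenko–Cantelli if $E|a|<\infty$ and Donsker if $Ea^2<\infty$. In the latter case, its empirical process is asymptotically equicontinuous for the $L^2$ distance.

Apply (F1) with $a_i$ a coordinate of $(1,Z_i^T)$. Apply it again, conditionally on the data, with $a_i$ multiplied by $G_i-1$. Jensen's inequality and $|Z_i|\ge1$ give
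$$\|\mathbb P_n-P\|=O_P(n^{-1/2}),\qquad E_G\|\sqrt n(\mathbb P_n^*-\mathbb P_n)\|^8\le C(\mathbb P_n|z|^2)^4.\tag{A.2}$$
Consequently $\Delta_n=\|\mathbb P_n^*-P\|$ satisfies $E_G(\sqrt n\Delta_n)^8=O_P(1)$.

### A.2. Lemma 3

The following lemma collects what we need about the population risks. Its proof uses (B1) only through the positive definiteness of each $H_\gamma$.

**Lemma 3** *The curve $\theta_{0\gamma}$ is continuous on $[0,1]$. For $\gamma\in\Gamma$, the matrix $\nabla^2\mathcal R_\gamma(\theta)$ exists near this curve and is jointly continuous at each $(\gamma,\theta_{0\gamma})$. For every $\delta>0$ there is $c_\delta>0$ such that*
$$\mathcal R_\gamma(\theta_{0\gamma}+h)-\mathcal R_\gamma(\theta_{0\gamma})\ge\begin{cases}c_\delta|h|,&\gamma\in[0,1],\ |h|\ge\delta,\\ c|h|\min(|h|,1),&\gamma\in\Gamma .\end{cases}\tag{A.3}$$

**Proof of Lemma 3:** Each $\mathcal R_\gamma$ is convex, and its minimizer is unique because $H_\gamma$ is positive definite. By (1), $|\mathcal R_\gamma-\mathcal R_{\gamma'}|\le2|\gamma-\gamma'|$. Fix a sphere centered at $\theta_{0\gamma}$. For $\gamma'$ close to $\gamma$, the values of $\mathcal R_{\gamma'}$ on the sphere exceed its value at the center, so $\theta_{0\gamma'}$ lies inside. This proves continuity. The first bound in (A.3) follows by compactness for $|h|=\delta$, and then by convexity for $|h|\geq\delta$.

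For $\gamma<1$ and $w\ne0$, dominated convergence shows that
$$\nabla^2\mathcal R_\gamma(\theta)=E\{ZZ^TL_\gamma''(Z^T\theta)\},\qquad L_\gamma''(u)=\frac{2(1-\gamma)^2}{(u-2\gamma+1)^3}1\{u>\gamma\}\le\frac2{1-\gamma},\tag{A.4}$$
and that this matrix is jointly continuous.

At the endpoint $\gamma=1$ we use (C1). By (1), $\nabla\mathcal R_\gamma(\theta)=E\nabla\mathcal R_1(\theta/T_\gamma)$. Fix a small $a>0$, and let $1-a<\gamma<1$ and $|\theta-\theta_{01}|<a$. Splitting the expectation at $T_\gamma=1+a$ and differentiating gives
$$\nabla^2\mathcal R_\gamma(\theta)=E\{T_\gamma^{-1}\nabla^2\mathcal R_1(\theta/T_\gamma);\,T_\gamma\le1+a\}+E\{ZZ^TL''_\gamma(Z^T\theta);\,Z^T\theta>1+a\}.$$
As $(\gamma,\theta)\to(1,\theta_{01})$, the first term tends to $H_1$ by bounded convergence. The second has norm at most $2(1-\gamma)^2a^{-3}E|Z|^2\to0$.

By compactness, the Hessians are uniformly positive definite near the curve over $\Gamma$. Taylor's formula gives the second bound in (A.3) for small $h$, and the first bound extends it to all $h$. ∎

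### A.3. Lemma 4

We next control all the fits at once. Put $h_\gamma=\widehat\theta^*_\gamma-\theta_{0\gamma}$.

**Lemma 4** *We have $\sup_{[0,1]}|h_\gamma|=o_P(1)$ and $\sup_\Gamma|h_\gamma|=O_P(n^{-1/2})$. The same holds with $\widehat\theta_\gamma$ or $\widehat\theta_{\gamma(-k)}$ in place of $\widehat\theta_\gamma^*$. Moreover, $E_G\sup_\Gamma|\sqrt n\,h_\gamma|^4=O_P(1)$.*

**Proof of Lemma 4:** Integrating (A.1) along segments shows that $\theta\mapsto(\mathbb P_n^*-P)L_\gamma(z^T\theta)$ is $\Delta_n$-Lipschitz. Since $\widehat\theta_\gamma^*$ is a minimizer and the penalty is convex,
$$\mathcal R_\gamma(\widehat\theta^*_\gamma)-\mathcal R_\gamma(\theta_{0\gamma})\le(\Delta_n+\lambda_n|w_{0\gamma}|)\,|h_\gamma| .$$
Comparison with (A.3) proves the first claim. It also gives
$$\sup_{\gamma\in\Gamma}\min(|h_\gamma|,1)\le C(\Delta_n+\lambda_n),\tag{A.5}$$
which proves the second. The argument for the unweighted fits is identical.

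For the moment bound, we need a crude bound on $\widehat\theta_\gamma^*$. Since $0<p<1$, we have $\Pr(Z^Tv<0)>0$ for every unit vector $v$. By compactness and Fatou's lemma, there is $c>0$ with $\Pr(Z^Tv<-c)\ge3c$ for all such $v$. Let $G_{(\nu)}$ be the $\nu$th smallest weight, where $\nu=\lceil cn\rceil$.

Work on the event $\|\mathbb P_n-P\|\le c$, whose probability tends to one. For every $v$, at least $2cn$ observations satisfy $Z_i^Tv<-c$, and at least $cn$ of these have weight at least $G_{(\nu)}$. Since $L_\gamma(u)\ge(-u)_+$, the weighted objective at $\theta$ is at least $c^2G_{(\nu)}|\theta|$. At zero it equals $\bar G$. Therefore $|\widehat\theta^*_\gamma|\le c^{-2}\bar G/G_{(\nu)}$, and (A.5) yields
$$\sup_{\gamma\in\Gamma}|h_\gamma|\le C(\Delta_n+\lambda_n)(1+\bar G/G_{(\nu)}).$$
Now $\Pr(G_{(\nu)}\le t)\le\binom n\nu t^\nu\le(2^{1/c}t)^\nu$. Hence each fixed moment of $1/G_{(\nu)}$, and so of $\bar G/G_{(\nu)}$, is bounded for large $n$. The Cauchy–Schwarz inequality and (A.2) finish the proof. ∎

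### A.4. Proof of Lemma 1

Continuity of $D_{0\gamma}$ follows from Lemma 3. By (A.1) and $|\bar G-1|\le\Delta_n$,
$$|\widehat{\mathcal D}_\gamma-D_{0\gamma}|\le\max_k\big\{\|\mathbb P_{n,k}-P\|+|D(\widehat\theta_{\gamma(-k)})-D(\theta_{0\gamma})|\big\},$$
$$n^{-1/2}|W^*_\gamma|\le2\Delta_n+\|\mathbb P_n-P\|+|D(\widehat\theta^*_\gamma)-D(\widehat\theta_\gamma)| .$$
The function $D$ is uniformly continuous near the curve $\theta_{0\gamma}$. By (A.2) and Lemma 4, both bounds are therefore $o_P(1)$ uniformly in $\gamma$. Under (C1) and (C2), they are uniformly $O_P(n^{-1/2})$.

Let $\pi_N(t)$ be the fraction of replicates with $\sup_\gamma|W^*_\gamma|>t$. For large $N$, the definition of a sample quantile gives
$$\pi_N(t)<\alpha/4\quad\Longrightarrow\quad\sup_{\gamma,\gamma'}|\phi_{\gamma,\gamma'}|\le2t.\tag{A.6}$$
By Markov's inequality, $\Pr(\sup|\phi_{\gamma,\gamma'}|>2t)\le(4/\alpha)\Pr(\sup|W^*_\gamma|>t)$. Thus the critical values inherit the bounds on $W^*_\gamma$. ∎

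### A.5. Proof of Lemma 2

The function $\ell_\gamma(u)$ is jointly continuous except at $(\gamma,u)=(1,1)$. Hence $(\gamma,\theta)\mapsto m_{\gamma,\theta}$ is continuous into $L^2(P)$ where $w\neq0$. With Lemma 3, this shows that $\Omega_\gamma$, $\Sigma_\gamma$ and $V_\gamma$ are continuous on $\Gamma$. By (4), Lemma 4 and the law of large numbers, it remains to prove that $\sup_\Gamma|\widehat\Sigma_\gamma-\Sigma_\gamma|=o_P(1)$.

*Step 1: linearization.* Take an equally spaced grid of $\lceil\sqrt N\rceil+1$ points spanning $\Gamma$, and let $\bar\gamma$ be a grid point nearest to $\gamma$. By the $L^2$ continuity above and (F2), applied with $a$ a coordinate of $GZ$,
$$\rho_n=\sup_{\gamma\in\Gamma}\ \sup_{|\theta-\theta_{0\gamma}|\le n^{-1/4}}\big|(\mathbb P_n^*-P)(m_{\gamma,\theta}-m_{\bar\gamma})\big|=o_P(n^{-1/2}).$$
Since $Pm_{\bar\gamma}=0$, the weighted objective on the ball $|\theta-\theta_{0\gamma}|\le n^{-1/4}$ is the sum of a $\rho_n$-Lipschitz function and the differentiable function
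$$\mathcal R_\gamma(\theta)+\theta^T\mathbb P_n^*m_{\bar\gamma}+\tfrac12\lambda_n|w|^2 .$$
With probability tending to one, every $\widehat\theta_\gamma^*$ is interior to its ball, so the gradient of the displayed function at $\widehat\theta_\gamma^*$ has norm at most $\rho_n$. Lemmas 3 and 4 give $\nabla\mathcal R_\gamma(\widehat\theta_\gamma^*)=H_\gamma h_\gamma+o_P(n^{-1/2})$ uniformly on $\Gamma$. Therefore
$$\sqrt n\,h_\gamma=-H_\gamma^{-1}\sqrt n\,\mathbb P_n^*m_{\bar\gamma}+\zeta_\gamma,\qquad\zeta:=\sup_\Gamma|\zeta_\gamma|=o_P(1).\tag{A.7}$$
Lemma 4 and the bound $|\mathbb P_n^*m_{\bar\gamma}|\le\Delta_n$ imply $E_G\zeta^4=O_P(1)$. For each $\delta>0$,
$$E_G\zeta^2\le\delta^2+\{E_G\zeta^4\cdot{\Pr}_G(\zeta>\delta)\}^{1/2}=\delta^2+o_P(1).$$
By the conditional Markov inequality, the average of $\zeta^2$ over the $N$ replicates is $o_P(1)$.

*Step 2: covariance.* Given the data, $\xi_\gamma=\sqrt n(\mathbb P_n^*-\mathbb P_n)m_\gamma$ has mean zero and covariance $\mathbb P_nm_\gamma m_\gamma^T$. By (A.1) and (A.2), $\sup_\gamma E_G|\xi_\gamma|^4=O_P(1)$. The sample covariance $S_\gamma$ of its $N$ replicates therefore satisfies
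$$E_G\sum_{\gamma\in\text{grid}}|S_\gamma-\mathbb P_nm_\gamma m_\gamma^T|^2=O_P(\sqrt N/N)=o_P(1).$$
Applying (F2) with $\ell=\ell_\gamma^2$ and $a$ an entry of $ZZ^T$ gives $\sup_\gamma|\mathbb P_nm_\gamma m_\gamma^T-\Omega_\gamma|=o_P(1)$. Hence $\sup_\Gamma|S_{\bar\gamma}-\Omega_\gamma|=o_P(1)$.

The term $\sqrt n\,\mathbb P_n^*m_{\bar\gamma}$ in (A.7) differs from $\xi_{\bar\gamma}$ by a shift common to all replicates, which does not affect a sample covariance. The remainders are negligible by Step 1 and the Cauchy–Schwarz inequality. Thus, uniformly on $\Gamma$,
$$\widehat\Sigma_\gamma=H_\gamma^{-1}S_{\bar\gamma}H_\gamma^{-1}+o_P(1)=\Sigma_\gamma+o_P(1).\qquad∎$$

### A.6. Proof of Theorem 1

Let $D_{\min}=\min_\gamma D_{0\gamma}$. By (3) and the definition of $r_n$,
$$\{\gamma:D_{0\gamma}-D_{\min}\le\epsilon_n-r_n\}\subset\widehat\Lambda_0\subset\{\gamma:D_{0\gamma}-D_{\min}\le\epsilon_n+r_n\}.$$
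The right inclusion and Lemma 1 prove the claim about GE. By continuity and compactness, they also give $\sup_{\gamma\in\widehat\Lambda_0}\operatorname{dist}(\gamma,\Lambda_0)=o_P(1)$.

Take $\gamma_1=1$ if $1\in\Lambda_0$, and $\max\Lambda_0<\gamma_1<1$ otherwise. Then $\widehat\Lambda_0\subset\Gamma$ with probability tending to one. If $\widetilde\gamma$ is a point of $\Lambda_0$ nearest to $\widehat\gamma_0$, Lemma 2 gives
$$\widehat V_{\widehat\gamma_0}=V_{\widetilde\gamma}+o_P(1)\ge V_{\gamma_0}+o_P(1).$$
In case (i), $V_{\widetilde\gamma}=V_{\gamma_0}$, which proves (5). In case (ii), the left inclusion puts $\gamma_0$ in $\widehat\Lambda_0$ with probability tending to one. Then
$$\widehat V_{\widehat\gamma_0}\le\widehat V_{\gamma_0}+o_P(1)=V_{\gamma_0}+o_P(1),$$
which again proves (5). ∎

### A.7. Proof of Theorem 2

When $d=1$ and $w>0$, a classifier is determined by its threshold $t=-b/w$, and we write $e_t$ for $e_\theta$. Let $t_\gamma$ be the threshold of $\theta_{0\gamma}$. In this dimension, $V_\gamma=(\Sigma_\gamma)_{11}/w_{0\gamma}^2$.

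*Step 1: the population quantities.* Under $Q_0$, in the coordinates $u_\pm=w\pm b$,
$$2\mathcal R_\gamma=\tfrac45L_\gamma(u_+)+\tfrac15L_\gamma(-u_+)+\tfrac9{10}L_\gamma(u_-)+\tfrac1{10}L_\gamma(-u_-).$$
For $\gamma<1$, the first-order conditions are $\ell_\gamma(u_+)=1/4$ and $\ell_\gamma(u_-)=1/9$. The unique minimizer is therefore $u_+=1$, $u_-=2-\gamma$. Inspection of the slopes shows that this remains true at $\gamma=1$. In the same coordinates, for $\gamma<1$,
$$H_\gamma=(1-\gamma)^{-1}\operatorname{diag}(1/10,\,1/30),\qquad\Omega_\gamma=\operatorname{diag}(1/8,\,1/18).$$
Since $b=(u_+-u_-)/2$ and $w=(u_++u_-)/2$, we obtain
$$t_\gamma=\frac{1-\gamma}{3-\gamma},\qquad V_\gamma=\frac{(25/2+50)(1-\gamma)^2}{(3-\gamma)^2}=\frac{125}2\,t_\gamma^2\qquad\text{under }Q_0.\tag{A.8}$$

As $\eta\to0$, the risks under $Q_\eta$ converge to those under $Q_0$, uniformly in $\gamma$ and bounded $\theta$. By the sphere argument in Lemma 3, their minimizers exist and converge uniformly in $\gamma$. For $\gamma\le3/4$, the functions $\ell_\gamma$ and $L_\gamma''$ are bounded and jointly continuous at the margins $\pm u_+$ and $\pm u_-$. By dominated convergence, $V_\gamma$ converges uniformly on $[0,3/4]$.

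Put $J=[-1/2,1/2]$, $J_1=(0.32,0.35)$ and $J_2=(0.19,0.21)$. In (A.8) we have $t_0=1/3$, $t_{1/2}=1/5$, and $t_\gamma\le1/9$ for $\gamma\ge3/4$. So, under $Q_\eta$ with $\eta$ small, every $w_{0\gamma}$ is positive, every $t_\gamma$ is interior to $J$, $s_1:=t_0\in J_1$, $s_2:=t_{1/2}\in J_2$, and
$$t_\gamma\in J_1\Rightarrow V_\gamma>6,\qquad t_\gamma\in J_2\Rightarrow V_\gamma<3.\tag{A.9}$$
Fix such an $\eta$.

*Step 2: the assumptions.* The sub-densities $q_\pm$ of $X$ on $\{Y=\pm1\}$ are smooth and positive, with Gaussian tails. This gives (L1), (A1), $0<p<1$ and, by Remark 2, (C1) and (C2). For $\gamma<1$, the matrix $H_\gamma$ is positive definite by (A.4). For $\gamma=1$, differentiation gives
$$H_1=w_{01}^{-1}\sum_\pm q_\pm(x_\pm)(1,x_\pm)^T(1,x_\pm),\qquad x_\pm=(\pm1-b_{01})/w_{01},$$
which is positive definite because $x_+\ne x_-$. By Lemma 3, $H_\gamma$ is continuous on $[0,1]$, so (B1) holds.

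*Step 3: the retained set.* Since $p=1/2$ on $J$, the error $Pe_t$ is constant on $J$, and so equals $D_{\min}$. By (F2), $B_n(t)=\sqrt n(\mathbb P_n-P)e_t$ converges weakly in $\ell^\infty(J)$ to a continuous Gaussian process $B$. For $s<t$, we have $e_t-e_s=Y1\{s<X<t\}$ almost surely. Hence $B(t)-B(-1/2)$ is a Brownian motion run on the continuous, strictly increasing clock $\Pr(-1/2<X<t)$.

By Lemma 4, the thresholds of all the fits converge uniformly to $t_\gamma$. Asymptotic equicontinuity within each fold gives
$$\sup_\gamma\big|\sqrt n(\widehat{\mathcal D}_\gamma-D_{\min})-B_n(t_\gamma)\big|=o_P(1).\tag{A.10}$$
Let $\widehat t_\gamma$ and $\widehat t^*_\gamma$ be the thresholds of $\widehat\theta_\gamma$ and $\widehat\theta^*_\gamma$. With probability tending to one, for all $\gamma$,
$$W^*_\gamma=\sqrt n(\mathbb P_n^*-\mathbb P_n)\big(e_{\widehat t^*_\gamma}-\mathbb P_ne_{\widehat t_\gamma}\big)+B_n(\widehat t^*_\gamma)-B_n(\widehat t_\gamma).$$
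Hence $\sup_\gamma|W^*_\gamma|\le2\|\sqrt n(\mathbb P_n^*-\mathbb P_n)\|+o_P(1)$. By (A.2) and the law of large numbers, there is a constant $M$ such that
$${\Pr}_G\big(\sup_\gamma|W^*_\gamma|>M\big)\le\alpha/8+o_P(1).$$
The replicates are conditionally independent, so Chebyshev's inequality gives $\Pr\{\pi_N(M)<\alpha/4\}\to1$. Now combine (A.6), (A.10) and $\epsilon_n=O(n^{-1/2})$. For some constant $M'$, with probability tending to one,
$$B_n(t_\gamma)\le\min\{B_n(s_1),B_n(s_2)\}+M'\quad\text{for every }\gamma\in\widehat\Lambda_0.\tag{A.11}$$

*Step 4: conclusion.* For $l=1,2$, consider the open set
$$O_l=\Big\{f\in\ell^\infty(J):\inf_{t\in J\setminus J_l}f(t)>f(s_l)+M'\Big\}.$$
It is invariant under adding constants, and it contains a continuous function vanishing outside $J_l$. Wiener measure has full support, so $\Pr(B\in O_l)>0$. The portmanteau theorem gives $\liminf\Pr(B_n\in O_l)>0$.

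When $B_n\in O_l$, (A.11) forces $t_{\widehat\gamma_0}\in J_l$. The two assertions now follow from (A.9) and Lemma 2. ∎
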